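# How Far from a Tree Is an Optimal Capacitated Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shape of optimal solutions to the single-sink capacitated network design problem of Hassin, Ravi and Salman. Let the undirected input graph have $n$ nodes and $k$ sources, and let $L$ be the number of cables needed to hold the total demand. For unit demands we prove that every optimal network has treewidth at most $8L$, however many sources there are, and that treewidth $L/2$ can be necessary. This gives an exact algorithm with running time $3^k n^{O(L)}$. Under the Exponential Time Hypothesis (ETH) the exponent cannot be reduced to $o(L)$. One source of non-unit demand destroys this structure: with $L=2$ the treewidth can be $\Omega(k)$, and the problem is W[1]-hard in $k$. Nevertheless, for arbitrary integer demands and $0<\epsilon\le1$, some $(1+\epsilon)$-approximate network has treewidth $w=O((L/\epsilon)\log(2L/\epsilon))$, and a $(1+\epsilon)$-approximation can be found in time $(2^kn)^{O(w)}$.

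**Key Words.** Network design, Capacity installation, Treewidth, Parameterized algorithm.

## 1. Introduction

A local access network collects the traffic of many users and carries it to one gateway over cables of fixed capacity. Such networks are traditionally designed as trees. When capacity is bought in whole cables, however, it can pay to separate traffic that has already been merged, in order to fill spare room elsewhere. The cheapest network may therefore contain cycles. We ask how complicated it can be.

The capacitated network design problem (CND) of Hassin, Ravi and Salman [HRS] is the following. We are given an undirected graph $G=(V,E)$ on $n$ nodes with positive rational edge costs $c_e$, a sink $t$, and a set $S\subseteq V\setminus\{t\}$ of $k$ sources with positive integer demands $d_s$. A cable has integer capacity $U$. A solution chooses one path to $t$ for each source, called its *route*, and installs $y_e$ cables on each edge $e$. The total demand routed over $e$, in both directions, must be at most $Uy_e$. The cost $\sum_e c_ey_e$ is to be minimized. The *network* of a solution is the subgraph formed by the edges with $y_e>0$. We write
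$$D=\sum_{s\in S}d_s,\qquad L=\lceil D/U\rceil ,$$
and call $L$ the number of *loads*. When one cable serves many users, $L$ is much smaller than $k$.

Earlier work on CND concerns polynomial-time approximation. The ratios in [HRS] are $\rho+1$ for unit demands and $\rho+2$ for integer demands, where $\rho$ is a ratio for the Steiner tree problem. One can take $\rho=\ln4+\epsilon$ [BGRS]. When $L=1$, CND is the Steiner tree problem, which Dreyfus and Wagner [DW] solve exactly in time $3^kn^{O(1)}$. Their method extends to single-sink flows with concave costs [EMV], because these also have optimal solutions that are trees. It is pointed out in [HRS] that solutions of CND, unlike those of the capacitated minimum spanning tree problem, need not be trees. We know of no earlier bound on their treewidth that is independent of the number of sources.

In this paper we show that the answer is governed by the number of loads. For unit demands, every optimal network has treewidth at most $8L$, and an optimal solution can be computed in time $3^kn^{O(L)}$ (Theorem 2.3). For comparison, sweeping an acyclic flow in topological order bounds the treewidth only by $k$. Both results are tight for every fixed $U\ge2$: treewidth $L/2$ can be necessary, and under ETH no algorithm runs in time $\varphi(k)n^{o(L)}$ (Theorem 2.6). Here and below $\varphi$ is an arbitrary computable function. Allowing a sufficiently small constant error does not remove the dependence on $L$ (Theorem 2.7).

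For integer demands, the requirement that each source use a single path changes the answer. With one non-unit demand and $L=2$, the unique optimal network can have treewidth $\Omega(k)$, and the problem is W[1]-hard in $k$ (Theorem 3.5). This complexity is needed only for exact optimality. For $0<\epsilon\le 1$, every instance has a $(1+\epsilon)$-approximate network of treewidth $O((L/\epsilon)\log(2L/\epsilon))$ (Theorem 3.2). For fixed $L$ and $\epsilon$ we obtain a $(1+\epsilon)$-approximation in time $2^{O(k)}n^{O(1)}$. Our algorithms are exponential in $k$, so they do not improve the polynomial-time ratios.

The closest work in method is that of Feldmann and Marx [FM]. They bound the treewidth of minimal directed Steiner networks and then search for solutions of small treewidth by dynamic programming. We follow this plan. Parameterized results are also known for survivable network design [FML] and for a different cable placement problem in power networks [HJM]. Our bound for unit demands uses a furthest minimum cut, as in the theory of important separators [M1]. Our bound for integer demands uses the random partition of Calinescu, Karloff and Rabani [CKR]. It is related to the theorem of Campbell et al. [CDG+] that graphs of linear growth have bounded treewidth.

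Section 2 treats unit demands and Section 3 treats integer demands. We close with some extensions.

## 2. Unit Demands

In this section $d_s=1$ for every source, so $L=\lceil k/U\rceil$. An integer flow with net outflow 1 at each source, $-k$ at $t$ and 0 elsewhere decomposes into $k$ routes and some cycles. Thus CND asks for such a flow $f$ that minimizes
$$\operatorname{cost}(f)=\sum_e c_e\lceil |f_e|/U\rceil ,$$
where the sign of $f_e$ refers to a fixed orientation of $e$. Note that $\operatorname{cost}(f+f')\le\operatorname{cost}(f)+\operatorname{cost}(f')$.

We write $\delta(X)$ for the set of edges with exactly one end in $X$, and $c(H)$ for the total edge cost of a graph $H$. We use the following standard facts [RS1], [RS2]. Treewidth does not increase under taking minors, and the $m\times m$ grid has treewidth $m$ for $m\ge2$. A graph of treewidth $w$ has a set of at most $w+1$ nodes whose removal leaves components with at most half the nodes each. It also has a *branch decomposition*: its edge set can be split in two repeatedly, down to single edges, so that every part shares at most $w+1$ nodes with the edges outside that part.

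The algorithm builds flows by adding smaller ones. It keeps only flows that serve a subset of the sources and are unbalanced at few other nodes. Given a parameter $w$, a *state* is a pair $(A,\gamma)$, where $A\subseteq S$ and $\gamma:V\to\{-k-1,\dots,k+1\}$ is nonzero on at most $w+2$ nodes. A flow *realizes* the state if its vector of net outflows is $\mathbf 1_A+\gamma$.

**Algorithm MERGE$(w)$**

*Initialize:* For each state, store the cheapest flow, if there is one, that realizes it and consists of at most $k$ units on a single edge.

*Main step* (repeat $|E|$ times):

1. Consider all pairs of flows $f_1,f_2$ that were stored before this round for states $(A_1,\gamma_1)$ and $(A_2,\gamma_2)$ with $A_1\cap A_2=\emptyset$.
2. If $(A_1\cup A_2,\gamma_1+\gamma_2)$ is a state, store $f_1+f_2$ for it, unless a flow of no greater cost is stored already.

*Final step:* Decompose the flow stored for $(S,-k\mathbf 1_t)$ into routes and cycles. Discard the cycles and install the cables that the routes need.

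**Lemma 2.1.** *Algorithm MERGE$(w)$ runs in time $3^kn^{O(w)}$. If some solution of cost $C$ has a network of treewidth at most $w$, the algorithm returns a solution of cost at most $C$.*

**Proof.** There are $3^k$ pairs of disjoint sets of sources and at most $((2k+3)n)^{w+2}$ functions $\gamma$. This gives the running time.

Let $H$ be the network and $f$ the net flow of the given solution. Assign each source to one incident edge of $H$. For a part $F$ of a branch decomposition of $H$, let $f_F$ be the restriction of $f$ to $F$, and let $A_F$ be the set of sources assigned to edges of $F$. Write the net outflow of $f_F$ as $\mathbf 1_{A_F}+\gamma_F$.

Each route contributes $-1$, $0$ or $1$ to the net outflow at a node, so $|\gamma_F|\le k+1$. Also, $\gamma_F$ vanishes except at $t$ and at the nodes that $F$ shares with the other edges of $H$. Hence $(A_F,\gamma_F)$ is a state. By induction on $|F|$ and subadditivity, after $|F|-1$ rounds this state holds a flow of cost at most $\operatorname{cost}(f_F)$. Now take $F=E(H)$. ∎

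We turn to the structure of optimal networks. Let $H$ be a multigraph and let $b$ be a real function on its nodes with sum zero. We say that $H$ *carries* $b$ if some real flow of at most 1 on each edge has net outflow $b$. By the max-flow min-cut theorem, this holds exactly when
$$|\delta(X)|\ge b(X)\quad\text{for every node set }X. \tag{1}$$
Put $b^+(v)=\max\{b(v),0\}$.

**Lemma 2.2.** *Let $L$ be a positive integer with $\sum_v b^+(v)\le L$. If $H$ carries $b$, and $H-e$ does not for any edge $e$, then $H$ has treewidth at most $8L$.*

**Proof.** Connected components can be treated separately. The flow on a bridge is determined by $b$. Hence each side of a bridge satisfies the hypotheses once the total supply of the other side is moved to its end of the bridge. Joining two graphs by an edge does not raise the treewidth above the maximum of their treewidths and 1. We may therefore assume that $H$ has no bridge.

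Call $X$ *critical* if $|\delta(X)|<b(X)+1$. A critical set has $|\delta(X)|\le L$. By (1) and minimality, every edge lies in $\delta(X)$ for some critical $X$.

Suppose that the treewidth exceeds $8L$. By the theorem of Seymour and Thomas [ST], $H$ has a *bramble* of order at least $8L+2$. This is a family of connected node sets, any two of which intersect or are joined by an edge, such that every set of at most $8L+1$ nodes is disjoint from some member. Call a node set *small* if it is disjoint from some member. We prove two claims.

**Claim 1.** *If $|\delta(X)|\le 8L$, then $X$ or its complement is small. If $X$ and $Y$ are small and $|\delta(X)|+|\delta(Y)|\le8L$, then $X\cup Y$ is small.*

Let $\partial X$ be the set of nodes of $X$ incident with $\delta(X)$. A member $B$ that avoids $\partial X$ is connected, so it is either disjoint from $X$ or lies in $X$ together with all its neighbors. This proves the first assertion. In the latter case every member meets $X$, so $X$ is not small. For the second assertion, choose $B$ to avoid $\partial X\cup\partial Y$. Then $B$ is disjoint from both $X$ and $Y$.

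**Claim 2.** *There is a small set $W$ with $|\delta(W)|\le4L$ that contains every small critical set.*

Among the small sets minimizing $|\delta(A)|-2b^+(A)$, let $A$ be a largest one. Comparison with the empty set gives $|\delta(A)|\le2L$. By the choice of $A$,
$$|\delta(Y)|-|\delta(A)|>2b^+(Y\setminus A)\ge0\quad\text{for every small }Y\supsetneq A. \tag{2}$$

Let $X\not\subseteq A$ be small and critical, and put $x=b^+(X\setminus A)$. By Claim 1, $A\cup X$ is small. Using (2), the submodularity of the cut function, and (1) for $A\cap X$, we get
$$2x<|\delta(A\cup X)|-|\delta(A)|\le|\delta(X)|-|\delta(A\cap X)|<b(X)+1-b(A\cap X)\le 1+x .$$
Thus $x<1$. The integer $|\delta(A\cup X)|-|\delta(A)|$ lies strictly between 0 and 2, so it equals 1.

Let $Y_1,\dots,Y_r$ be the maximal sets among the small supersets $Y$ of $A$ with $|\delta(Y)|=|\delta(A)|+1$. We have just shown that $W=A\cup Y_1\cup\dots\cup Y_r$ contains every small critical set.

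For $i\ne j$ we have $Y_i\cap Y_j=A$. Otherwise (2) gives $|\delta(Y_i\cap Y_j)|\ge|\delta(A)|+1$, and submodularity gives $|\delta(Y_i\cup Y_j)|\le|\delta(A)|+1$. The union is small by Claim 1, so equality holds by (2). This contradicts maximality.

The sets $P_i=Y_i\setminus A$ are therefore disjoint. If $m_i$ edges join $P_i$ to $A$, then
$$|\delta(P_i)|=|\delta(Y_i)|-|\delta(A)|+2m_i=1+2m_i .$$
As $H$ has no bridge, $m_i\ge1$. Hence $r\le|\delta(A)|\le2L$.

Now add $Y_1,\dots,Y_r$ to $A$ one at a time. Each meets the current union exactly in $A$, so by submodularity it increases the cut by at most 1. The cut thus never exceeds $4L$. Since $4L+(2L+1)\le8L$, Claim 1 shows that the union remains small. This proves Claim 2.

The hypotheses of the lemma also hold for $-b$, whose critical sets are the complements of those for $b$. Let $W'$ be given by Claim 2 for $-b$. By Claim 1, every critical set for $b$ is contained in $W$ or has its complement contained in $W'$. Hence every edge has an end in $W\cup W'$.

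By Claim 1 again, some member of the bramble is disjoint from $W\cup W'$. This member is connected and contains no edge, so it is a single node $v$. The degree of $v$ is at most $|\delta(W\cup W')|\le8L$. But $v$ and its neighbors meet every member of the bramble, a contradiction. ∎

**Theorem 2.3.** *With unit demands, the network of every optimal solution has treewidth at most $8L$. Algorithm MERGE$(8L)$ finds an optimal solution in time $3^kn^{O(L)}$.*

**Proof.** Form a multigraph with one edge for each installed cable. Put $b=1/U$ at the sources, $b(t)=-k/U$, and $b=0$ elsewhere. The multigraph carries $b$. If it still did so after the removal of a cable, then by flow integrality the remaining cables would support a solution of lower cost. Thus Lemma 2.2 applies, and Lemma 2.1 gives the algorithm. ∎

We now show that the dependence on $L$ is necessary. A *constraint satisfaction problem* (CSP) has a graph, a finite domain for each node, and a set of allowed pairs of values for each edge. Let $N$ denote the size of the input. Under ETH the following statements hold.

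- **(E1)** The existence of a clique of size $m$ cannot be decided in time $\varphi(m)N^{o(m)}$ [CHKX].
- **(E2)** Satisfiability of a CSP with $m$ constraints cannot be decided in time $\varphi(m)N^{o(m/\log m)}$ [M2], [KMPS].
- **(E3)** For some $\eta>0$, no algorithm running in time $\varphi(m)N^{O(1)}$ distinguishes satisfiable CSPs with $m$ constraints from those in which every assignment violates at least $\eta m$ constraints [GLR+]. By the usual expander replacement [PY], the degrees may be assumed to be bounded by an absolute constant.

The next construction turns a fixed instance $H$ of CND into a reduction. It works for arbitrary demands. Consider a CSP on a subgraph of $H$ whose variables are nodes that have degree at most 3 in $H$ and are neither sources nor the sink. The *lifted instance* $G$ replaces each variable by one copy for each value in its domain. Each edge is replaced by edges of the same cost between all copies of its ends, except for pairs that the CSP forbids. In a solution of $H$, call a node *clean* if every incident edge has exactly one cable.

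**Lemma 2.4.** *(a) If one cable on every edge is feasible for $H$ and the CSP is satisfiable, then $G$ has a solution of cost $c(H)$.*

*(b) Every solution of $G$ yields a solution of $H$ of no greater cost, together with an assignment that satisfies every constraint between two clean nodes.*

**Proof.** A satisfying assignment selects a copy of $H$ in $G$, which proves (a).

For (b), remove the cables from all edges that no route uses. Let $y_e$ be the total number of cables on the copies of $e$. The routes project to walks in $H$. Shortening these to paths gives a solution of $H$ with cables $y$.

If a variable is clean, exactly one copy of each incident edge is used, and there are at most three such edges. A copy of the variable is neither a source nor the sink, so it meets either none or at least two of them. Hence one copy meets them all. Assign its value to the variable. ∎

Fix $U\ge2$. To *place $j$ units* at a node means to attach $j$ new leaves to it by edges of cost 1, each leaf being a unit source. A *row of width $m$* is a path
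$$u,\ q_0,\ p_1,\ q_1,\ \dots,\ p_m,\ q_m,\ v$$
with one unit placed at $u$ and $U-1$ units placed at $v$. We call the nodes $p_j$ *peaks* and the nodes $q_j$ *valleys*.

A *cascade* consists of rows, each with a positive integer level, and further edges called *links*. Each valley has one link, which goes to $t$ or to a peak in a row of lower level. Each peak has one link, which comes from a valley or from its own *feeder*. A feeder is a new node at which $U$ units are placed. Thus $L$ is the number of rows plus the number of feeders.

Let $m^*$ be the largest width, and put $M=2U(m^*+2)+1$. We assign heights as follows. The sink has height 0. In a row of level $\ell$, the valleys have height $\ell M$ and the other nodes have height $\ell M+1$. A feeder is $M$ higher than its peak, and a source is 1 higher than its neighbor. The cost of every edge is the difference between the heights of its ends.

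One cable on every edge is feasible. Send $U$ units down each link, one unit down each row edge that descends to the right, and $U-1$ units down each row edge that descends to the left. We call this the *standard solution*.

**Lemma 2.5.** *Every solution of a cascade $H$ has cost $c(H)+x$ with $x\ge0$. Moreover, at most $x$ rows can be marked as faulty so that the following holds. If a row is not faulty and cannot be reached from a faulty row by descending links from row to row, then all its peaks and valleys are clean.*

**Proof.** Let $f_e$ be the net downward flow on $e$. The sum $\sum_e c_ef_e$ equals the total height of the sources, so it is the same for all solutions. Define the *waste* of $e$ as $c_e(y_e-f_e/U)\ge0$. The cost of a solution is then a constant plus its total waste.

The standard solution wastes nothing on links and wastes $m+1$ on a row of width $m$. On the edges at the sources its waste is the least possible. Define the *surplus* of a row of width $m$ as its waste, minus $m+1$, plus half the waste of its incident links. The surpluses sum to at most $x$.

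A link with positive waste has waste at least $(M-1)/U=2(m^*+2)$. A row incident with such a link has surplus at least 1.

In any other row, every incident link has $f_e=Uy_e$. By conservation, the flow from left to right on each row edge is congruent to 1 modulo $U$. Each of the $m+1$ edges descending to the right therefore has waste $1-1/U$ plus a nonnegative integer. Each of the other $m+1$ edges has waste $1/U$ plus a nonnegative integer. The surplus of the row is thus a nonnegative integer. It follows that $x\ge0$ and that at most $x$ rows have positive surplus. Mark these rows as faulty.

In a row that is not faulty, each row edge has $y_e\ge1$ and $y_e-f_e/U<1$, so $f_e>0$. Suppose that every link entering this row carries $U$ units, as a link from a feeder always does. Then the two row edges at each peak carry exactly $1$ and $U-1$, and so do the two end edges. Every valley then sends $U$ units down its link, and all these edges have one cable. Induction from the highest level downward completes the proof. ∎

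**Theorem 2.6.** *Fix $U\ge2$. For every even $L\ge4$ there is a unit-demand instance whose unique optimal network has treewidth at least $L/2$. Under ETH, unit-demand CND with capacity $U$ cannot be solved in time $\varphi(k)n^{o(L)}$.*

**Proof.** Take $m$ rows of width $m$, where row $i$ has level $m+1-i$, peaks $p_{ij}$ and valleys $q_{ij}$. Give the peaks of the first row feeders. Link $q_{ij}$ to $p_{i+1,j}$ for $i<m$ and $j\ge1$, and link all other valleys to $t$. Then $L=2m$ and $k=2mU$. By Lemma 2.5 with $x=0$, every optimal solution has one cable on every edge. Contracting the edges $p_{ij}q_{ij}$ exhibits an $m\times m$ grid minor.

Given a graph $X$, define a CSP on the nodes $p_{ij},q_{ij}$ with $1\le i,j\le m$. The values are ordered pairs $(a,a')$ of nodes of $X$, where $a=a'$ if $i=j$, and $a,a'$ are adjacent if $i\ne j$. Require equal values on $p_{ij}q_{ij}$, equal first coordinates on $q_{ij}p_{i,j+1}$, and equal second coordinates on $q_{ij}p_{i+1,j}$.

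This CSP is satisfiable exactly when $X$ has a clique of size $m$. By Lemmas 2.4 and 2.5, that happens exactly when the lifted instance has a solution of cost at most $c(H)$. Now apply (E1). ∎

**Theorem 2.7.** *For every fixed $U\ge2$ there is an $\epsilon>0$ with the following properties.*

*(a) There are unit-demand instances with arbitrarily large $L$ in which every $(1+\epsilon)$-approximate network has treewidth $\Omega(L)$.*

*(b) Under ETH, unit-demand CND with capacity $U$ has no $(1+\epsilon)$-approximation algorithm running in time $\varphi(k)n^{O(1)}$.*

**Proof.** Let $X$ be a graph with $m$ edges, no isolated nodes, and maximum degree at most a constant $\Delta$. For each node of $X$, take a row of level 2 whose width is the degree of the node, and give its peaks feeders. For each edge of $X$, take a row of level 1 and width 2. Link the valleys $q_1,q_2,\dots$ of each node's row to peaks in the rows of its incident edges, one for each edge. Link all other valleys to $t$.

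This cascade $H$ has $m\le L\le5m$ and $c(H)\le\beta m$, where $\beta$ depends only on $U$ and $\Delta$. Consider a solution of cost at most $(1+\epsilon)c(H)$. Call an edge of $X$ *spoiled* if its row, or the row of one of its ends, is faulty. By Lemma 2.5, at most $\epsilon\beta\Delta m$ edges are spoiled. For every other edge, the peaks and valleys of all three rows are clean. In particular, the graph formed by the unspoiled edges is a minor of the network.

For (a), let $X$ be a cubic expander on $\nu$ nodes [HLW]. Thus $|\delta(Y)|\ge\alpha|Y|$ whenever $|Y|\le\nu/2$, for an absolute constant $\alpha>0$. Choose $\epsilon$ so that at most $\alpha\nu/8$ edges are spoiled. Suppose that the network has treewidth $w$ with $w+1\le\nu/4$. Removing the spoiled edges and at most $w+1$ nodes from $X$ leaves components of size at most $\nu/2$. Some union of these has between $\nu/4$ and $\nu/2$ nodes. Hence $\alpha\nu/4\le3(w+1)+\alpha\nu/8$. In all cases $w=\Omega(\nu)=\Omega(L)$.

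For (b), let $X$ be the graph of a CSP from (E3). Let all peaks and valleys in the row of a node represent that variable, with equality constraints along the row and on its links to level 1. In the row of an edge, require equality on $p_1q_1$ and put the original constraint on $q_1p_2$.

If the CSP is satisfiable, the lifted instance has a solution of cost $c(H)$. Conversely, by Lemma 2.4, a solution of cost at most $(1+\epsilon)c(H)$ yields an assignment that satisfies all unspoiled constraints. For $\epsilon<\eta/(\beta\Delta)$, a $(1+\epsilon)$-approximation therefore distinguishes the two cases of (E3). Since $k\le5mU$, this proves (b). ∎

## 3. Integer Demands

When demands are arbitrary integers, condition (1) no longer guarantees that routes exist, and Lemma 2.2 does not apply. We first show that a nearly linear bound in $L$ survives if a small increase in cost is allowed. We then show that some increase is unavoidable.

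Algorithm MERGE needs only a change of arithmetic.

**Algorithm MERGE-SETS$(w)$**

Run Algorithm MERGE$(w)$ with the following changes.

1. A flow assigns a set $f_e\subseteq S$ to each edge and costs $\sum_e c_e\lceil\sum_{s\in f_e}d_s/U\rceil$. Addition is symmetric difference. The outflow at a node is the sum of the sets on its incident edges.
2. In a state $(A,\gamma)$, the values of $\gamma$ are subsets of $S$, at most $w+2$ of them nonempty. The required outflow at $v$ is $\gamma(v)\triangle\{v\}$ if $v\in A$, and $\gamma(v)$ otherwise.
3. The initial flows place any subset of $S$ on a single edge.
4. The final state has $A=S$, $\gamma(t)=S$, and $\gamma$ empty elsewhere. Route each source $s$ on a path among the edges with $s\in f_e$.

The path in the last step exists because these edges have odd degree exactly at $s$ and $t$. The cost is again subadditive. The proof of Lemma 2.1 applies, with $f_e$ taken to be the set of sources routed over $e$. Hence the output costs no more than any solution whose network has treewidth at most $w$. The running time is $(2^kn)^{O(w)}$.

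To obtain such a network, we look for regions whose total length is much larger than their radius. All traffic in such a region can be moved onto a tree at little relative cost. Where there is no such region, we find a small separator.

Fix $\kappa\ge1$ and put $h=\lceil4\kappa(1+\ln8\kappa)\rceil$. We regard edge costs as lengths. A node set $C$ is *dense* in a graph $F$ if, for some $r$, the following two conditions hold:

- $F[C]$ has a spanning tree $T_C$ in which every node is within distance $r$ of the root.
- The set $E_C$ of edges of $F$ with at least one end in $C$ has cost at least $\kappa r/2$.

**Lemma 3.1.** *Let $W$ be a set of at least two nodes in a graph $F$ with positive edge costs. There is a set $Z$ of at most $h$ nodes such that every component of $F-Z$ contains at most half of $W$ or is dense in $F$.*

**Proof.** Let $B(z,r)$ be the set of nodes within distance $r$ of a node $z$. View each edge as a segment, and let $\operatorname{vol}(z,r)$ be the total length of the set of points within distance $r$ of $z$. This is a bounded continuous function of $r$. Every edge of $\delta(B(z,s))$ contains a point at distance exactly $s$ from $z$, so for $r<r'$,
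$$\int_r^{r'}|\delta(B(z,s))|\,ds\le\operatorname{vol}(z,r')-\operatorname{vol}(z,r). \tag{3}$$

If no component of $F$ contains more than half of $W$, take $Z=\emptyset$. Otherwise choose a ball $B(z,\sigma)$ of minimum radius that contains more than half of $W$. Then $\sigma>0$.

Suppose first that $\operatorname{vol}(z,2\sigma)\ge2\kappa\sigma$. Let $R\ge2\sigma$ be the largest radius with $\operatorname{vol}(z,R)\ge\kappa R$. Then $\operatorname{vol}(z,2R)-\operatorname{vol}(z,R)<\kappa R$. By (3), there is an $r\in[R,2R]$ such that $C=B(z,r)$ has $|\delta(C)|<\kappa$. Let $Z$ consist of the outer ends of these edges.

The set $C$ is a component of $F-Z$. It is dense, because it is spanned by a shortest-path tree from $z$ and $c(E_C)\ge\operatorname{vol}(z,r)\ge\kappa R\ge\kappa r/2$. Every other component contains less than half of $W$.

Now suppose that $\operatorname{vol}(z,2\sigma)<2\kappa\sigma$. Choose a maximal set of *centers* in $B(z,\sigma)$ at pairwise distances greater than $\sigma/2$. By the minimality of $\sigma$, each center is at distance at least $\sigma$ from some node of its component. The sets of points within distance $\sigma/4$ of the centers are therefore disjoint sets of length at least $\sigma/4$ each. They all lie within distance $2\sigma$ of $z$, so there are at most $8\kappa$ centers.

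As in [CKR], order the centers uniformly at random, and independently choose $\theta$ uniformly in $[\sigma/2,\sigma)$. Assign each node to the first center within distance $\theta$, if there is one. All nodes of $B(z,\sigma)$ are assigned. Call an edge *cut* if its ends are assigned to different centers or exactly one of them is assigned.

Let $\ell_e$ be the length of the part of $e$ within distance $2\sigma$ of $z$. Rank the centers by their distance to the nearer end of $e$. If $e$ is cut, then the first center in the random order that reaches an end of $e$ reaches only one end. For this to be the center of rank $j$, the radius $\theta$ must lie in an interval of length at most $\ell_e$, and that center must precede the $j-1$ centers of lower rank. This has probability at most $2\ell_e/(\sigma j)$. The expected number of cut edges is thus at most
$$\frac{2}{\sigma}\operatorname{vol}(z,2\sigma)\,(1+\ln8\kappa)\le h .$$

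Fix an outcome with at most $h$ cut edges, and put one end of each into $Z$. A component of $F-Z$ either lies in a ball of radius $\theta<\sigma$ or is disjoint from $B(z,\sigma)$. In both cases it contains at most half of $W$. ∎

**Theorem 3.2.** *For $0<\epsilon\le1$, every instance with integer demands has a solution of cost at most $1+\epsilon$ times the optimum whose network has treewidth $O((L/\epsilon)\log(2L/\epsilon))$.*

**Proof.** Put $\kappa=4L/\epsilon$, and let $H$ be an optimal network. To *prune* a dense set $C$ means to delete the edges of $E_C\setminus T_C$ that have both ends in $C$.

We claim the following for every subgraph $F$ of $H$ and every set $W$ of at most $2h+1$ nodes of $F$. There are sets $C$, each dense in some subgraph of $F$, whose edge sets $E_C$ in those subgraphs are pairwise disjoint. Pruning them leaves a graph with a tree decomposition of width at most $3h+2$ in which one bag contains $W$.

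We use induction on the number of nodes. If $F$ has at most $2h+1$ nodes, one bag suffices. Otherwise enlarge $W$ to exactly $2h+1$ nodes, take $Z$ from Lemma 3.1, and make $W\cup Z$ the root bag. Consider a component $C$ of $F-Z$.

If $C$ is dense in $F$, prune it. Take a tree decomposition of $T_C$ with bags of size at most 2, add $W\cup Z$ to every bag, and attach it to the root bag.

Otherwise $|W\cap C|\le h$. Consider the subgraph with node set $C\cup Z$ whose edges are the edges of $F$ with an end in $C$. It has fewer nodes than $F$, since it misses a node of $W$. Apply induction to this subgraph and the set $(W\cap C)\cup Z$, and attach the bag containing that set to the root bag.

Different components are incident with disjoint sets of edges, so the claim follows.

Apply the claim to $H$, and reroute the traffic by treating the chosen sets $C$ one at a time. For each route that meets $C$, replace the part between its first and last nodes in $C$ by the path in $T_C$. At the end, shorten the resulting walks to paths.

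The step for $C$ adds only edges of $T_C$, and the sets $E_C$ are disjoint. Hence no deleted edge is used at the end, and the traffic on edges outside the trees has not increased. If $C$ is dense with radius $r$, each route uses length at most $2r$ in $T_C$. Since $\lceil x\rceil\le1+x$, the cables needed on $T_C$ cost at most
$$c(T_C)+2rD/U\le c(T_C)+2rL\le c(T_C)+\epsilon\,c(E_C).$$
The optimal solution paid at least $c(T_C)$ on these edges. The total increase is therefore at most $\epsilon\,c(H)$, which is at most $\epsilon$ times the optimum. ∎

**Corollary 3.3.** *For integer demands and $0<\epsilon\le1$, Algorithm MERGE-SETS$(w)$ with a suitable $w=O((L/\epsilon)\log(2L/\epsilon))$ finds a $(1+\epsilon)$-approximate solution in time $(2^kn)^{O(w)}$.*

For sufficiently small fixed $\epsilon$, Theorem 2.7(a) shows that the treewidth bound is best possible up to a factor $O(\log L)$.

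We now show that no bound in terms of $L$ holds for exact optima. The idea is that one large demand leaves room for only one more unit on its cable. Small demands that join it must then leave again at every opportunity.

Let $m\ge1$, $U=5m+1$ and $M=m+7$. The instance $H$ has the sink $b_0=t$ and nodes $a_j,b_j,g_j,q_j$ for $1\le j\le m$. Its edges are as follows.

- *Stage $j$* consists of the edges $b_ja_j$ and $b_jg_j$, of cost $M^j$ each, and the edges $a_jb_{j-1}$ and $g_jq_j$, of cost $2M^j$ each.
- The *collector* is a path of $m$ edges of cost 1 that starts at $t$ and visits the nodes $q_j$ in an arbitrary prescribed order.
- *Pendant* edges of cost 1 attach the sources. Join each $a_j$ to a new node at which two units are placed, and each $g_j$ to a new node at which three units are placed. Join $b_m$ to a new node with two leaves: a unit source and a *heavy* source of demand $U-1$.

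There are $k=5m+2$ sources. The total demand is $2U-1$, so $L=2$. All the nodes $a_j,b_j,g_j,q_j$ with $j\ge1$ have degree at most 3.

**Lemma 3.4.** *For every order of the collector, the optimal cost is $c(H)$, and every optimal solution has exactly one cable on every edge.*

**Proof.** Route the heavy source along the *spine* $b_m,a_m,b_{m-1},\dots,a_1,b_0$. Send one of the two units at $a_j$ to $b_j$ and the other to $b_{j-1}$. Send all unit demands arriving at $b_j$ or $g_j$, for $j\ge1$, through $g_j$ and $q_j$ and then along the collector. One cable on every edge suffices, at cost $c(H)$.

Now take any solution of cost at most $c(H)$. Every pendant edge has a cable. We process the stages for $j=m,\dots,1$ and maintain two properties. First, all edges of the stages above $j$ have exactly one cable. Second, the heavy route and one unit route enter $b_j$ by the edge at $b_j$ that is not in stage $j$, and no other route uses that edge. Both properties hold for $j=m$.

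Let $y_1,y_2,y_3,y_4$ be the numbers of cables on $a_jb_{j-1}$, $b_ja_j$, $b_jg_j$ and $g_jq_j$, in this order. More than $U$ units must leave each of the sets $\{b_j,a_j\}$, $\{b_j,g_j\}$ and $\{b_j,a_j,g_j\}$ by edges of stage $j$. Hence
$$y_1+y_3\ge2,\qquad y_2+y_4\ge2,\qquad y_1+y_4\ge2. \tag{4}$$
Adding these inequalities shows that the cost $(2y_1+y_2+y_3+2y_4)M^j$ of the stage is at least $6M^j$.

The lower stages and the collector contribute $6\sum_{i=1}^{j-1}M^i+m<M^j$ to $c(H)$. Stage $j$ therefore costs less than $7M^j$, and equality holds throughout (4). Thus $y_1=y_2$, $y_3=y_4$ and $y_1+y_3=2$. The sources at $a_j$ require $y_1+y_2>0$, and those at $g_j$ require $y_3+y_4>0$. So all four numbers equal 1.

The heavy route cannot pass through $g_j$, since it would leave room for only two of the three units there. It therefore passes through $a_j$. The two units at $a_j$ must then leave by different edges, and they fill both edges. This establishes the two properties for the next stage.

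At the end, the heavy source and the units of the nodes $a_j$ fill the whole spine. If $q_j$ is the far end of the collector, the units at $g_j$ can reach $t$ only by using the entire collector. Hence every edge has a cable. Since the cost is at most $c(H)$, every edge has exactly one. ∎

**Theorem 3.5.** *Consider instances with $L=2$ in which all sources but one have unit demand. For infinitely many $k$, some such instance has a unique optimal network, of treewidth $\Omega(k)$. On these instances CND is W[1]-hard with parameter $k$, and under ETH it cannot be solved in time $\varphi(k)n^{o(k/\log k)}$.*

**Proof.** Let $X$ be a graph without isolated nodes, and put $m=2|E(X)|$. Number the incidences between nodes and edges of $X$ by $1,\dots,m$, so that those of each node are consecutive. Order the collector so that the two incidences of each edge are adjacent.

For a node $x$ of $X$, the nodes $a_j,b_j,g_j,q_j$ of its incidences are spanned by a tree $Q_x$ of stage edges. These trees are disjoint. For each edge $xx'$ of $X$, a collector edge joins $Q_x$ to $Q_{x'}$. Thus $X$ is a minor of $H$, which by Lemma 3.4 is the unique optimal network. We have $k=10|E(X)|+2$. A cubic expander has treewidth linear in its size, as shown in the proof of Theorem 2.7. This proves the first assertion.

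Given a CSP on $X$, let all nodes of $Q_x$ represent the variable $x$, with equality constraints on the edges of $Q_x$. Put each original constraint on the corresponding collector edge. By Lemmas 2.4 and 3.4, the CSP is satisfiable exactly when the lifted instance has a solution of cost at most $c(H)$.

Lifting does not change the sources or demands. The costs have $O(m\log m)$ bits, so the reduction takes polynomial time. The clique problem is a CSP on a complete graph, which gives W[1]-hardness. The last assertion follows from (E2). ∎

## 4. Extensions

Lemma 2.2 allows arbitrary real supplies of both signs. The bound $8L$ therefore holds when demands are arbitrary but may be split, and also when splittable traffic is delivered to several sinks with prescribed intakes. For splittable integer demands and one sink, Algorithm MERGE applies with $\mathbf 1_A$ weighted by the demands and with values in $[-2D,2D]$. It then finds an optimal solution in time $3^k(nD)^{O(L)}$. The proof of Theorem 3.2 never uses the fact that the routes have a common end, so that theorem also holds when each source has its own destination.

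Hassin, Ravi and Salman [HRS] also consider a version in which any node $v$ can absorb demand, at a given price for each $U$ units or part thereof. They model it by a new sink joined to each $v$ by an edge of that price. This reduction preserves $k$ and $L$. For positive prices, Theorem 2.3 (with unit demands), Theorem 3.2 and Corollary 3.3 therefore apply to this version.

We leave open the best constant in Theorem 2.3, which lies between $1/2$ and $8$, and the best dependence on $L$ and $\epsilon$ in Theorem 3.2.
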